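\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\Var}{{\bf Var}}
\newcommand{\R}{{\bf R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epf}{\hfill$\Box$\medskip}
\begin{document}
\title{Efficient asymptotically normal estimators for Zipf's law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Zipf's law the probability of a word decreases as a power of its rank, but the ranks are not observed. We estimate the exponent from the number of different words in a randomly thinned text. The estimators are asymptotically normal and give asymptotically shortest equal-tailed confidence intervals, including the constant. For the exact Zipf--Mandelbrot law we attain the Cram\'er--Rao bound and find how much Fisher information is lost with the ranks.
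\end{abstract}

\section{Introduction}

According to Zipf (1949), the $i$th most common word has frequency proportional to $i^{-1/\theta}$. Mandelbrot (1965) replaced $i$ by $i+q$. The usual model for such a text is the infinite urn scheme of Bahadur (1960) and Karlin (1967), in which $n$ balls fall independently into urns $1,2,\ldots$ with probabilities
\[
p_i=c\,i^{-1/\theta}e^{\eps_i},\qquad 0<\theta<1,\quad c>0 .
\]
We observe which balls share an urn, but not the labels of the urns. The factor $c$ is either unknown or a known continuously differentiable function $c(\theta)$. The $p_i$ need not be monotone. We consider two conditions on the remainder:
\begin{equation}\label{c1}
\eps_i=o(i^{-1/2});
\end{equation}
\begin{equation}\label{c2}
|\eps_i|\le\delta_i \ \ (i\ge1),\qquad\mbox{where } 0<\delta_i\sim Ai^{-\beta},\ \ A>0,\ \ \beta\ge1/2,
\end{equation}
and the sequence $(\delta_i)$ is given. Condition (\ref{c1}) implies (\ref{c2}) with $\beta=1/2$, any $A>0$ and suitable $\delta_i$. Zipf's law satisfies (\ref{c2}) with every $\beta$, and Mandelbrot's law with $\beta=1$.

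Let $J_i(n)$ count the balls in urn $i$, let $R_{n,j}$ count the urns with exactly $j$ balls, and put $R_n=\sum_{j\ge1}R_{n,j}$. The vector $\R_n=(R_{n,1},R_{n,2},\ldots)$ is sufficient for our observations. We work with
\[
R_n(t)=\sum_{j\ge1}\bigl(1-(1-t)^j\bigr)R_{n,j},\qquad 0<t\le1 .
\]
This is the conditional mean of the number of nonempty urns after each ball is retained with probability $t$; the formula goes back to Good \& Toulmin (1956). In particular $R_n(1)=R_n$. Karlin (1967) proved that $R_n\sim\E R_n\sim\Gamma(1-\theta)(cn)^\theta$ a.s. Following him, we also use an independent Poisson process $\Pi$ of rate 1. The counts $J_i(\Pi(t))$ are independent and Poisson with means $tp_i$.

Chebunin \& Kovalevskii (2017a) obtained asymptotically normal estimators under (\ref{c1}). For known $c$, their root $\theta_n^*$ of the equation $R_n=\Gamma(1-\theta)(cn)^\theta$ satisfies
\[
\ln n\sqrt{R_n}\,(\theta_n^*-\theta)\Rightarrow{\bf N}_{0,2^\theta-1}.
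\]
For unknown $c$ they proved normality at the rate $\sqrt{R_n}$ for ratios such as $R_{n,1}/R_n$, an estimator of Ohannessian \& Dahleh (2012). The same rate appears in Chebunin \& Kovalevskii (2017b) for linear functionals of $\ln R_{[nt]}$, and in Franssen \& van der Vaart (2022) for the Pitman--Yor likelihood. Garza \& Wang (2024) proved a functional CLT for sums of the $R_{n,j}$ with fixed weights.

The closest work on optimality is Favaro \& Naulet (2023). Their class is wider, by a factor $\sqrt{\ln i}$, than (\ref{c2}) with $\beta=1/2$, and they place the minimax error between the orders $n^{-\theta/2}/\ln n$ and $n^{-\theta/2}\sqrt{\ln n}$. For the exact Zipf law, Pilgrim \& Hills (2021) expressed the likelihood as a permanent and, finding it intractable, turned to simulation. We have not found an exact constant for the attainable accuracy in the literature.

We prove three results. First, under (\ref{c1}) and with the normalizations of Chebunin \& Kovalevskii (2017a), the limiting variance can be made arbitrarily small, but not zero (Corollaries \ref{Co1} and \ref{Co2}, Theorem \ref{T4}).

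The second and main result is Theorem \ref{T3}. For every $\beta\ge1/2$ we find the exact asymptotic length of the shortest equal-tailed confidence interval valid under (\ref{c2}), and we attain it, up to an arbitrary factor $u>1$, with asymptotically normal estimators. Its order is $n^{-\beta\theta/(1-\theta+2\beta\theta)}$, divided by $\ln n$ if $c$ is known. For $\beta>1/2$ the labels of the urns would not improve even the constant. For $\beta=1/2$ their absence enters the constant: after a Hankel transform, it multiplies the information at frequency $s$ by $s/(e^s-1)$. The estimators use $A$ and $\beta$, and we do not treat $\beta<1/2$.

Third, for the exact Zipf--Mandelbrot law we give an efficient estimator with rate $\sqrt n$. We prove that the Fisher information lost with the labels is asymptotic to
\[
\frac{\pi|\zeta(\theta)|}{\theta\sin\pi\theta}\,\E R_n ,
\]
where $\zeta$ is the Riemann function (Theorems \ref{T5} and \ref{T6}).

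Our optimality criterion is that of Huber (1968). The duality between linear estimators and hardest pairs of hypotheses is known for Gaussian regression; see Sacks \& Ylvisaker (1978), Donoho (1994) and Armstrong \& Koles\'ar (2018). Drees (2001) carried such minimax theory over to the tail index of a real-valued sample. The additional difficulty here is that $\R_n$ has no product likelihood. For other approaches to unlabelled data see Valiant \& Valiant (2011) and Han \& Niles-Weed (2024).

Sections 2 and 3 construct the estimators for known and unknown $c$. Section 4 proves their optimality, and Section 5 deals with the exact law. The Appendix contains the limit theorem behind the lower bounds. Throughout, $\Rightarrow$ is weak convergence, ${\bf N}_{0,\sigma^2}$ is the centered normal law with variance $\sigma^2$, $\Phi$ is the standard normal distribution function, and $C$ is a constant that may change from line to line.

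\section{Implicit estimators from a thinned sample}

To obtain uniform results we let $p$ depend on $n$. In this section and the next, $p=p^{(n)}$ satisfies (\ref{c2}) with parameters $(\theta_n,c_n)\to(\theta,c)\in(0,1)\times(0,\infty)$. The thinning levels $\tau_n\in(0,1]$ satisfy
\begin{equation}\label{reg}
\tau_n\to\tau\in[0,1],\qquad k:=(c_nn\tau_n)^{\theta_n}\to\infty,\qquad k^{1/2-\beta}\tau_n^{-1/2}\to\gamma<\infty .
\end{equation}
Define measures on $(0,\infty)$ by $\mu(dx)=\theta x^{-\theta}dx$ and $\nu(dx)=\theta x^{-\theta-1}dx$. Let ${\cal G}$ be the space of finite sums $g(x)=\sum_lv_le^{-t_lx}$ with $0<t_l\le1$. Put $K_r(s,t;x)=e^{-(s+t-rst)x}$ and
\[
B(g)=\int|g(x)|x^{\theta\beta}d\mu,\qquad
\sigma_\tau^2(g)=\int_0^1\!\!\int\sum_{l,m}v_lv_mK_{r\tau}(t_l,t_m;x)\,d\mu\,dr .
\]
We say that a random sequence is ${\rm AN}(g)$ if it equals $\xi_n+B_n$, where $\xi_n\Rightarrow{\bf N}_{0,\sigma_\tau^2(g)}$ and the numbers $B_n$ satisfy $\limsup|B_n|\le\gamma AB(g)$. For $\gamma=0$ this is convergence to a centered normal law.

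\begin{Lemma}\label{L1}
Let $x_i=x_{n,i}>0$, and let $\ln x_i-\theta_n^{-1}\ln(k/i)$ be bounded and tend to zero as $n,i\to\infty$. Suppose that $\phi_n$ converges locally uniformly on $(0,\infty)$ to a continuous $\phi$, and $|\phi_n(x)|\le C\min(1,x^\kappa)$ for some $\kappa>\theta$. Then $k^{-1}\sum_i\phi_n(x_i)\to\int\phi\,d\nu$.
\end{Lemma}

{\it Proof.} The left side is $\int_0^\infty\phi_n(x_{\lceil ku\rceil})du$. Here $x_{\lceil ku\rceil}\to u^{-1/\theta}$ and $x_{\lceil ku\rceil}\le Cu^{-1/\theta_n}$, so dominated convergence applies. \epf

\begin{Lemma}\label{L2}
For $g\in{\cal G}$ the following sequence is ${\rm AN}(g)$:
\[
\frac1{\sqrt{k\tau_n}}\sum_l\frac{v_l}{t_l}\Bigl(R_n(\tau_nt_l)+\frac12-\Gamma(1-\theta_n)kt_l^{\theta_n}\Bigr).
\]
\end{Lemma}

{\it Proof.} Put $x_i=n\tau_np_i=(k/i)^{1/\theta_n}e^{\eps_i}$, $t_0=\min t_l$, $f(x)=\int_0^xg(y)dy$ and
\begin{equation}\label{W}
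W(j)=\sum_l\frac{v_l}{t_l}\bigl(1-(1-\tau_nt_l)^j\bigr),\qquad S(m)=\sum_iW(J_i(m)).
\end{equation}
Then $S(n)=\sum_l(v_l/t_l)R_n(\tau_nt_l)$ and
\begin{equation}\label{inc}
|W(j+1)-W(j)|\le C\tau_n(1-\tau_nt_0)^j .
\end{equation}

We begin with $\E S(\Pi(n))=\sum_if(x_i)$. The function $F(u)=f(u^{-1/\theta_n})$ is smooth on $[0,\infty)$. Each of its derivatives vanishes at $0$ and $\infty$ and has $L^1$ norm bounded in $n$. The Euler--Maclaurin formula gives, for every $r$,
\[
\sum_{i\ge1}F(i/k)=k\int_0^\infty F\,du-\frac{F(0)}2+O(k^{-r})
=\sum_l\frac{v_l}{t_l}\Bigl(\Gamma(1-\theta_n)kt_l^{\theta_n}-\frac12\Bigr)+O(k^{-r}).
\]
Next, $|f(x_i)-F(i/k)|\le\delta_iy_i|g(y_i)|$ for some $y_i$ between $x_i$ and $(k/i)^{1/\theta_n}$. The ratio $\delta_i/(k^{-\beta}y_i^{\theta_n\beta})$ is bounded and tends to $A$ as $i\to\infty$, uniformly in $n$. By Lemma \ref{L1},
\[
\sum_i|f(x_i)-F(i/k)|\le k^{1-\beta}(AB(g)+o(1)).
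\]
Since $k^{1-\beta}/\sqrt{k\tau_n}\to\gamma$, the bias obeys the required bound.

Let $X$ and $X'$ be independent Poisson variables with mean $\lambda=x/\tau_n$. The generating function of $X$ gives
\[
\Var\,W(X)=\tau_nx\int_0^1\sum_{l,m}v_lv_mK_{r\tau_n}(t_l,t_m;x)\,dr .
\]
Hence $\Var\,S(\Pi(n))=k\tau_n(\sigma_\tau^2(g)+o(1))$ by Lemma \ref{L1}. Fix $\kappa\in(\theta,1)$. From (\ref{inc}), H\"older's inequality and the bound $\E|X-X'|^{4/\kappa}\le C(\lambda+\lambda^{2/\kappa})$ we get
\[
\E(W(X)-\E W(X))^4\le C\tau_n^4\,\E\bigl[(X-X')^4(1-\tau_nt_0)^X\bigr]
\le C\tau_n^2(x^\kappa+x^2)e^{-(1-\kappa)t_0x}.
\]
The sum of these bounds over $x=x_i$ is $O(k\tau_n^2)=o((k\tau_n)^2)$. So Lyapunov's theorem applies to $S(\Pi(n))$.

Finally, for $m\ge n/2$, inequality (\ref{inc}) gives
\[
\E|S(m+1)-S(m)|\le C\tau_n\sum_ip_i(1-\tau_nt_0p_i)^m\le\frac Cn\sum_ix_ie^{-t_0x_i/2}=O(k/n).
\]
Thus $S(\Pi(n))-S(n)=O_P(k/\sqrt n)$. This is $o_P(\sqrt{k\tau_n})$, because $k/(n\tau_n)=c_nk^{1-1/\theta_n}\to0$. \epf

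For finitely many nodes $t_l\in(0,1]$ and real weights $w_l$ put
\[
Y_n=\sum_lw_l\ln\Bigl(R_n(\tau_nt_l)+\frac12\Bigr),\qquad
g_w(x)=\frac1{\Gamma(1-\theta)}\sum_lw_lt_l^{1-\theta}e^{-t_lx}.
\]
By Lemma \ref{L2}, the argument of the $l$th logarithm is $\Gamma(1-\theta_n)kt_l^{\theta_n}(1+O_P(\sqrt{\tau_n/k}))$. Expanding the logarithms and using the lemma again, we find that
\begin{equation}\label{Y}
\sqrt{k/\tau_n}\,\Bigl(Y_n-\sum_lw_l\ln\bigl(\Gamma(1-\theta_n)(c_nn\tau_nt_l)^{\theta_n}\bigr)\Bigr)\quad\mbox{is }{\rm AN}(g_w).
\end{equation}
Here and in Theorems \ref{T1} and \ref{T2} the weights may depend on $n$, provided they converge; $g_w$ then refers to their limits.

\begin{Theorem}\label{T1}
Let $c$ be known and $\sum w_l=1$. Among the roots $\vartheta\in(0,1)$ of
\[
Y_n=\sum_lw_l\ln\bigl(\Gamma(1-\vartheta)(c(\vartheta)n\tau_nt_l)^\vartheta\bigr)
\]
let $\theta_n^*$ be one nearest to $Y_n/\ln(n\tau_n)$ (put $\theta_n^*=1/2$ if there is none). Then $\ln(n\tau_n)\sqrt{k/\tau_n}\,(\theta_n^*-\theta_n)$ is ${\rm AN}(g_w)$.
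\end{Theorem}

{\it Proof.} The right side has the form $\vartheta\ln(n\tau_n)+\psi(\vartheta)$, with $\psi$ and $\psi'$ bounded near $\theta$. By (\ref{Y}), $Y_n=\theta_n\ln(n\tau_n)+\psi(\theta_n)+o_P(1)$. Since $n\tau_n\to\infty$, the ratio $Y_n/\ln(n\tau_n)$ tends to $\theta$ in probability, and every neighbourhood of $\theta$ contains a root with probability tending to one. So $\theta_n^*\to\theta$ in probability, and
\[
Y_n-\theta_n\ln(n\tau_n)-\psi(\theta_n)=(\theta_n^*-\theta_n)(\ln(n\tau_n)+O_P(1)).
\]
It remains to apply (\ref{Y}). \epf

If $p$ does not depend on $n$, this proof needs only differentiability of $c(\cdot)$. Under (\ref{c1}) we may take $\beta=1/2$ and $A$ arbitrarily small, so the bias vanishes for every fixed $\tau_n=\tau$. Evaluating $\sigma_\tau^2$ gives the following statement, in which
\[
D_j=\tau^{-\theta}\bigl(j^\theta-(j-\tau)^\theta\bigr)\le\theta\tau^{1-\theta},\qquad j\ge2 .
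\]

\begin{Corollary}\label{Co1}
Assume (\ref{c1}) with known $c$, and fix $\tau\in(0,1]$. The root $\theta_n^*$ of $R_n(\tau)+\frac12=\Gamma(1-\vartheta)(c(\vartheta)n\tau)^\vartheta$ chosen as above satisfies
\[
\ln n\sqrt{R_n}\,(\theta_n^*-\theta)\Rightarrow{\bf N}_{0,D_2}.
\]
\end{Corollary}

At $\tau=1$ we recover the variance $2^\theta-1$ of Chebunin \& Kovalevskii (2017a). It tends to zero as $\tau\to0$.

\section{Explicit estimators from a thinned sample}

When $c$ is unknown, we eliminate it by a contrast. Chebunin \& Kovalevskii (2017b) used such contrasts for $\ln R_{[nt]}$. The gain below comes from averaging over all thinnings and taking $\tau_n$ small.

\begin{Theorem}\label{T2}
Let $\sum w_l=0$, $\sum w_l\ln t_l=1$ and $\theta_n^*=Y_n$. Then $\sqrt{k/\tau_n}\,(\theta_n^*-\theta_n)$ is ${\rm AN}(g_w)$.
\end{Theorem}

{\it Proof.} The sum subtracted in (\ref{Y}) equals $\theta_n$. \epf

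\begin{Corollary}\label{Co2}
Assume (\ref{c1}) and fix $\tau\in(0,1]$. Then
\[
\sqrt{R_n}\Bigl(\log_2\frac{R_n(\tau)+1/2}{R_n(\tau/2)+1/2}-\theta\Bigr)\Rightarrow{\bf N}_{0,\sigma^2},
\qquad\sigma^2=\frac{D_2-2D_3+D_4}{\ln^22}=O(\tau^{1-\theta}).
\]
\end{Corollary}

\section{Estimators of the best possible accuracy}

The bias and the standard deviation are balanced by
\begin{equation}\label{k}
k=(cn)^{\theta/(1-\theta+2\beta\theta)},\qquad\tau_n=k^{1-2\beta}.
\end{equation}
This choice satisfies (\ref{reg}) with $\gamma=1$. Accordingly, in this section $\tau=1$ if $\beta=1/2$ and $\tau=0$ if $\beta>1/2$. Fix $z>0$, put $M(g)=AB(g)+z\sigma_\tau(g)$, and define
\[
\ell=\inf\Bigl\{M(g):g\in{\cal G},\ \int g\,d\mu=1\Bigr\},\qquad d_n(p)=\frac{\theta^2\ell}{k^\beta\ln k}
\]
if $c$ is known, and
\[
\ell=\inf\Bigl\{M(g):g\in{\cal G},\ \int g\,d\mu=0,\ \int g\ln x\,d\mu=1\Bigr\},\qquad d_n(p)=\frac{\theta\ell}{k^\beta}
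\]
if $c$ is unknown. We shall show that $d_n$ is the best possible half-length of a confidence interval.

We have $\int g_wd\mu=\theta\sum w_l$, and $\int g_w\ln x\,d\mu=-\theta\sum w_l\ln t_l$ when $\sum w_l=0$. Therefore
\begin{equation}\label{infw}
\theta\ell=\inf M(g_w),
\end{equation}
where the infimum is over the nodes and weights allowed in Theorem \ref{T1} or Theorem \ref{T2}, respectively.

The map $e^{-tx}\mapsto t^{\theta-1}e^{-s/t}$, $t>0$, preserves the inner products $\int e^{-tx}e^{-t'x}d\mu=\theta\Gamma(1-\theta)(t+t')^{\theta-1}$. Exponentials span a dense subspace of $L^2(\mu)$, by uniqueness of the Laplace transform. So this map extends to a unitary operator $h\mapsto\tilde h$ on $L^2(\mu)$. (It is a form of the Hankel transform of order $-\theta$.) Put
\[
\|h\|_0^2=\int h^2d\mu,\qquad\|h\|_1^2=\int\frac s{e^s-1}\,\tilde h(s)^2\mu(ds)\le\|h\|_0^2 .
\]

\begin{Lemma}\label{L3}
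For $h\in L^2(\mu)$ we have $\sup_{0\ne g\in{\cal G}}\int gh\,d\mu/\sigma_\tau(g)=\|h\|_\tau$.
\end{Lemma}

{\it Proof.} Direct integration gives
\[
\int K_r(t,t';x)\mu(dx)=(tt')^{\theta-1}\int e^{-s/t-s/t'+rs}\mu(ds).
\]
Hence $\sigma_\tau^2(g)=\int\tilde g^2\omega\,d\mu$, where $\omega(s)=\int_0^1e^{r\tau s}dr\ge1$. The functions $\tilde g$ form the span of $e^{-ts}$, $t\ge1$. This span is dense in $L^2(\omega\,d\mu)$, again by uniqueness of the Laplace transform. As $\int gh\,d\mu=\int\tilde g\,(\tilde h/\omega)\,\omega\,d\mu$, the square of the supremum is $\int\tilde h^2\omega^{-1}d\mu$. \epf

Let ${\cal D}$ consist of the continuous functions $h$ on $(0,\infty)$ that vanish for large $x$ and have the form $a+b\ln x$ near zero. For known $c$ we require $b=0$ and put $\Lambda(h)=a$. For unknown $c$ we put $\Lambda(h)=b$. Let
\[
[h]=\sup_{x>0}x^{-\theta\beta}|h(x)-a-b\ln x| .
\]

\begin{Lemma}\label{L4}
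The constant $\ell$ is positive and continuous in $\theta$, and
\begin{equation}\label{dual}
\ell=\sup\{\Lambda(h):\ h\in{\cal D},\ [h]<A,\ \|h\|_\tau<z\}.
\end{equation}
\end{Lemma}

{\it Proof.} For $h$ as in (\ref{dual}), Lemma \ref{L3} gives
\begin{equation}\label{ab}
\int g(x)(a+b\ln x)\,d\mu\le M(g),\qquad g\in{\cal G}.
\end{equation}
So the supremum is at most $\ell$. It is positive, since we can take a small multiple of any $h\in{\cal D}$ with $\Lambda(h)>0$.

We turn to the converse. For known $c$, (\ref{ab}) holds with $a=\ell$, $b=0$. For unknown $c$, it holds with $b=\ell$ on the hyperplane $\int g\,d\mu=0$; by the Hahn--Banach theorem it then holds on all of ${\cal G}$ for some $a$. Embed ${\cal G}$ diagonally in $L^1(x^{\theta\beta}d\mu)\times{\cal G}$ with the norm $AB(g_1)+z\sigma_\tau(g_2)$, and extend the functional in (\ref{ab}) to this space. The first component of the extension is represented by a function bounded by $Ax^{\theta\beta}$. Subtracting it from $a+b\ln x$, we obtain $h_*$ with
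\[
|h_*(x)-a-b\ln x|\le Ax^{\theta\beta},\qquad\int gh_*\,d\mu\le z\sigma_\tau(g)\quad(g\in{\cal G}).
\]

The function $h_*$ need not lie in $L^2(\mu)$, so we damp it. For $0<\eta<1$ put
\[
g_\eta(x)=g(\eta x)e^{-(1-\eta)x},\qquad h_\eta(x)=h_*(x/\eta)e^{-(1/\eta-1)x}.
\]
Then $h_\eta\in L^2(\mu)$, and $g_\eta\in{\cal G}$ has nodes $t_l'=\eta t_l+1-\eta$. For $0\le r\le1$,
\[
K_r(t_l,t_m;\eta x)=K_r(t_l',t_m';x)\exp\bigl\{x(1-\eta)\bigl(2-r+r\eta(1-t_l)(1-t_m)\bigr)\bigr\}.
\]
The first factor on the right is a positive semidefinite matrix in $(l,m)$, and so is the second factor minus 1, as the power series show. By the Schur product theorem, $K_r(t_l,t_m;\eta x)-K_r(t_l',t_m';x)$ is positive semidefinite. Integration gives $\sigma_\tau^2(g_\eta)\le\eta^{\theta-1}\sigma_\tau^2(g)$. Therefore
\[
\int gh_\eta\,d\mu=\eta^{1-\theta}\int g_\eta h_*\,d\mu\le z\sigma_\tau(g),
\]
and $\|h_\eta\|_\tau\le z$ by Lemma \ref{L3}.

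For $x\le1$ and $\eta\ge1/2$ we have $|h_\eta(x)|\le C(1+|\ln x|)$. For fixed $x_0>0$,
\[
\sup_{x\ge x_0}x^{-\theta\beta}|h_\eta(x)-a-b\ln x|\le A+o(1)\qquad\mbox{as }\eta\to1 .
\]
Given $A'>A$ and $z'>z$, take $x_0$ small and then $\eta$ close to 1. Replace $h_\eta$ by $a+b\ln x$ on $(0,x_0)$ and by zero for very large $x$, and approximate it by a continuous function in between. These changes are small in $\|\cdot\|_0$, hence in $\|\cdot\|_\tau$. They produce $h\in{\cal D}$ with $\Lambda(h)=\ell$, $[h]<A'$ and $\|h\|_\tau<z'$. Multiplying $h$ by $\min(A/A',z/z')$ and letting $A'\to A$, $z'\to z$ proves (\ref{dual}).

By (\ref{infw}), $\ell$ is upper semicontinuous in $\theta$. For fixed $h\in{\cal D}$, the quantity $[h]$ is continuous in $\theta$, and so is $\|h\|_\tau$. Indeed, the latter is clear for sums of exponentials. These approximate $h$ in $L^2((x^{-\theta'}+x^{-\theta''})dx)$, hence in $\|\cdot\|_\tau$ uniformly over $\theta\in[\theta',\theta'']\subset(0,1)$. So (\ref{dual}) shows that $\ell$ is also lower semicontinuous. \epf

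For $\beta>1/2$ we can minimize $|h(x)|$ pointwise in (\ref{dual}). For known $c$ this gives
\[
\ell=A\left(\frac{z^2(1-\theta)(1-\theta+\beta\theta)(1-\theta+2\beta\theta)}{2A^2\beta^2\theta^3}\right)^{\beta\theta/(1-\theta+2\beta\theta)}.
\]
For unknown $c$, the constant $\ell$ is the positive root of
\[
\inf_a\int\bigl(|a+\ell\ln x|-Ax^{\theta\beta}\bigr)_+^2d\mu=z^2 .
\]

The next lemma turns $h$ into a pair of hypotheses. Call $p$ {\it simple} if $\eps_i=0$ for all large $i$.

\begin{Lemma}\label{L5}
Let $p$ be simple, let $h\in{\cal D}$ with $\Lambda(h)>0$, and let $k$ be given by (\ref{k}). For large $n$ there are simple distributions $p^\pm$, with $c^\pm=c(\theta^\pm)$ if $c$ is known, such that:

{\rm(i)} $c^\pm\to c$, $\eps_i^\pm\to\eps_i$ for each $i$, and $\limsup_n\sup_ii^\beta|\eps_i^\pm-\eps_i|\le[h]$;

{\rm(ii)} $\theta^\pm-\theta\sim\pm\theta^2\Lambda(h)k^{-\beta}/\ln k$ for known $c$, and $\theta^\pm-\theta\sim\mp\theta\Lambda(h)k^{-\beta}$ for unknown $c$;

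{\rm(iii)} $n\sum_i(p_i^\pm-p_i)^2/p_i=O(1)$;

{\rm(iv)} the total variation distance between the laws of $\R_n$ under $p^+$ and $p^-$ is at most $2\Phi(\|h\|_\tau)-1+o(1)$.
\end{Lemma}

{\it Proof.} For known $c$ put $1/\theta^\pm=1/\theta\mp ak^{-\beta}/\ln k$. For unknown $c$ put
\[
1/\theta^\pm=(1\pm bk^{-\beta})/\theta,\qquad c^\pm=c\exp\{\pm k^{-\beta}(a+b\theta^{-1}\ln k)\}.
\]
This gives (ii). With $x_i=(k/i)^{1/\theta}$, in both cases
\[
\ln\frac{c^\pm i^{-1/\theta^\pm}}{c\,i^{-1/\theta}}=\pm k^{-\beta}(a+b\ln x_i+\eta_i^\pm),\qquad|\eta_i^\pm|\le C\,\frac{1+|\ln x_i|}{\ln k}.
\]
Let $\chi(x)=\min(1,(2-x)_+)$. Define
\[
p_i^\pm=p_i\exp\bigl\{\pm k^{-\beta}\bigl(h(x_i)+\chi(x_i)\eta_i^\pm\bigr)\bigr\},\qquad i\ge2,
\]
and choose $p_1^\pm$ to make the sum equal to 1. For large $n$,
\begin{equation}\label{dom}
|p_i^\pm/p_i-1|\le Ck^{-\beta}x_i^{(\theta-1)/3}\,{\bf I}(x_i\le C),\qquad i\ge2 .
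\end{equation}
Since $np_ik^{-2\beta}=x_ie^{\eps_i}/k$, Lemma \ref{L1} gives $n(p_1^\pm-p_1)^2=O(k^{2\beta}/n)=O(k^{1-1/\theta})\to0$, and also (iii). For $i\ge2$,
\[
\eps_i^\pm-\eps_i=\pm k^{-\beta}\bigl(h(x_i)-a-b\ln x_i-(1-\chi(x_i))\eta_i^\pm\bigr).
\]
This vanishes for large $i$, so $p^\pm$ are simple. It also gives (i), because $k^{-\beta}x_i^{\theta\beta}=i^{-\beta}$ and $(1-\chi(x))(1+|\ln x|)\le Cx^{\theta\beta}$.

For (iv), let $n'=n+n^{2/3}$. With probability tending to one, $\Pi(n')\ge n$. In that case $\R_n$ can be simulated from $\R_{\Pi(n')}$ by deleting randomly chosen balls. So it suffices to bound the distance for independent Poisson counts with means $n'p_i^\pm$.

Take a continuous $h_1$ with compact support in $(0,\infty)$. Put $y_i=n'\tau_np_i$ and $\lambda_i^\pm=n'p_i(1\pm k^{-\beta}h_1(y_i)/2)^2$. By (\ref{dom}) and dominated convergence, as in Lemma \ref{L1},
\[
\sum_i\Bigl(\sqrt{n'p_i^\pm}-\sqrt{\lambda_i^\pm}\Bigr)^2\to\frac14\|h-h_1\|_0^2 .
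\]
The square root of this sum bounds the total variation distance between the corresponding products of Poisson laws. Thus we may pass to the means $\lambda_i^\pm$ at a total cost of $\|h-h_1\|_0+o(1)$.

For these means the distance is at most $2\Phi(\|h_1\|_\tau)-1+o(1)$. If $\beta=1/2$, this is Theorem \ref{T7}(b) in the Appendix. If $\beta>1/2$, it holds even for the labelled counts. Their log-likelihood ratio is an affine function of independent Poisson variables with uniformly small coefficients, so it is asymptotically normal with mean $\pm2\|h_1\|_0^2$ and variance $4\|h_1\|_0^2$. Now let $h_1\to h$ in $L^2(\mu)$. \epf

Let ${\cal K}\subset(0,1)\times(0,\infty)$ be compact. Let ${\cal P}$ be the set of all $p$ that satisfy (\ref{c2}) with $(\theta,c)\in{\cal K}$, and with $c=c(\theta)$ if $c$ is known. To exclude degenerate classes, assume that some $p\in{\cal P}$ has $(\theta,c)$ interior to ${\cal K}$ and $|\eps_i|<\delta_i$ for all $i$. For an estimator $\hat\theta_n$ put
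\[
\alpha_n(u)=\sup_{p\in{\cal P}}\max\bigl\{\Pb_p(\hat\theta_n-\theta>u\,d_n(p)),\ \Pb_p(\hat\theta_n-\theta<-u\,d_n(p))\bigr\}.
\]

\begin{Theorem}\label{T3}
Let $\beta\ge1/2$, $A>0$ and $z>0$.

{\rm(a)} For every $u>1$, the estimator of Theorem \ref{T1} (known $c$) or Theorem \ref{T2} (unknown $c$), with weights and thinning level suitably chosen from the data, satisfies $\limsup\alpha_n(u)<\Phi(-z)$.

{\rm(b)} For every $u\in(0,1)$, every sequence of estimators, randomized or not, satisfies $\liminf\alpha_n(u)>\Phi(-z)$.
\end{Theorem}

{\it Proof.} (a) Let ${\cal K}'\subset(0,1)\times(0,\infty)$ be a compact neighbourhood of ${\cal K}$. By (\ref{infw}), for each $\theta$ there are nodes and weights with
\begin{equation}\label{good}
AB(g_w)+z\sigma_\tau(g_w)<u\theta\ell .
\end{equation}
By Lemma \ref{L4}, the same weights work for nearby values of $\theta$. The left side is convex in $w$, and the constraints on $w$ are affine and free of $\theta$. A finite partition of unity therefore gives a finite set of nodes and continuous weights $w(\theta)$ that satisfy the constraints and (\ref{good}) throughout ${\cal K}'$.

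From the first $m=\lceil\sqrt n\rceil$ balls compute $\tilde\theta$ and $\tilde c$ by
\[
\tilde\theta=\log_2\frac{R_m+1/2}{R_m(1/2)+1/2},\qquad R_m+\frac12=\Gamma(1-\tilde\theta)(\tilde cm)^{\tilde\theta}.
\]
If this does not define a point of ${\cal K}'$, use a fixed point of ${\cal K}'$. Let $\tilde\tau_n$ be given by (\ref{k}) at $(\tilde\theta,\tilde c)$. Apply the estimator with weights $w(\tilde\theta)$ and level $\tilde\tau_n$ to the other $n-m$ balls.

By compactness it suffices to consider sequences $p^{(n)}\in{\cal P}$ with $(\theta_n,c_n)\to(\theta,c)$. Lemma \ref{L2} with thinning level 1 gives $\tilde\theta-\theta_n=O_P(m^{-\theta_n/2})$ and $\tilde c/c_n\to1$ in probability. So $\tilde\tau_n/\tau_n\to1$ and $w(\tilde\theta)\to w(\theta)$ in probability, and along a subsequence almost surely. Conditionally on the first $m$ balls, Theorem \ref{T1} or \ref{T2} then applies with $\gamma=1$. Since $\ln(n\tau_n)\sim\theta^{-1}\ln k$, in both cases $\theta\ell(\theta_n^*-\theta_n)/d_n$ is ${\rm AN}(g_w)$. The upper limit of each one-sided probability is thus at most
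\[
\Phi\Bigl(-\frac{u\theta\ell-AB(g_w)}{\sigma_\tau(g_w)}\Bigr)<\Phi(-z).
\]

(b) Start from the distribution in the nondegeneracy assumption. Set $\eps_i=0$ for all sufficiently large $i$ and correct $p_1$. This gives a simple $p$ with the same $(\theta,c)$ and with $|\eps_i|<\delta_i$ for all $i$. By Lemma \ref{L4} there is $h\in{\cal D}$ with $\Lambda(h)>u\ell$, $[h]<A$ and $\|h\|_\tau<z$.

Lemma \ref{L5}(i) and (ii) show that $p^\pm\in{\cal P}$ for large $n$. Also $d_n(p^\pm)\sim d_n(p)$, so
\[
|\theta^+-\theta^-|>u\,d_n(p^+)+u\,d_n(p^-)
\]
for large $n$. Any estimator therefore yields a test between $p^+$ and $p^-$ whose two error probabilities are at most $\alpha_n(u)$. Their sum is at least one minus the total variation distance. By Lemma \ref{L5}(iv),
\[
\liminf\alpha_n(u)\ge\Phi(-\|h\|_\tau)>\Phi(-z).
\]
\epf

In part (a) one may evaluate $d_n$ at $(\tilde\theta,\tilde c)$, since this changes it by a factor $1+o_P(1)$. Thus $\theta_n^*\pm u\,d_n$ is a computable confidence interval. For $\beta>1/2$ the proof of (b) also covers estimators that see the labels.

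We can now show that Corollaries \ref{Co1} and \ref{Co2} cannot be extended to variance zero.

\begin{Theorem}\label{T4}
No sequence of estimators satisfies $\sqrt{R_n}(\hat\theta_n-\theta)\to0$ in probability for every $p$ obeying (\ref{c1}). For known $c$ the same is true of $\ln n\sqrt{R_n}(\hat\theta_n-\theta)$.
\end{Theorem}

{\it Proof.} Suppose that such estimators exist. Give the set of distributions in question the metric $|\theta-\theta'|+|c-c'|+\sup_i\sqrt i\,|\eps_i-\eps_i'|$. This space is locally complete, simple distributions are dense in it, and convergence in it implies convergence in total variation. Let $\omega_n(p)=\theta(cn)^{-\theta/2}$, divided by $\ln n$ if $c$ is known. The sets
\[
O_m=\bigl\{p:\ \Pb_p(|\hat\theta_n-\theta|>\omega_n(p)/2)>1/2\ \mbox{ for some }n\ge m\bigr\},\qquad m\ge2,
\]
are open.

They are also dense. Take a simple $p$, $\beta=1/2$ and $h\in{\cal D}$ with $\Lambda(h)=1$. Replacing $h(x)$ by $h(x/T)$ with large $T$ makes $[h]$ arbitrarily small. By Lemma \ref{L5}, $p^+$ lies within $[h]+o(1)$ of $p$, and $|\theta^+-\theta|\sim\omega_n(p)\sim\omega_n(p^+)$. By (iii), the likelihood ratio of the labelled samples has bounded second moment under $p$. Hence $(\hat\theta_n-\theta)/\omega_n(p)$ tends to zero in probability under $p^+$ as well as under $p$. So $p^+\in O_m$ for large $n$.

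By Baire's theorem some $p$ lies in every $O_m$, a contradiction. \epf

\section{An efficient estimator for the exact law}

Let $p_i=c(\theta)(i+q)^{-1/\theta}$, where $q>-1$ is known and $c(\theta)$ normalizes the sum. One ball with observed label $Z$ carries the Fisher information ${\cal I}=\theta^{-4}\Var\ln(Z+q)$.

The largest counts appear in the correct order; Dyer \& Owen (2012) study this in detail. A crude version of this fact already gives efficiency. Let $J_{(1)}\ge J_{(2)}\ge\ldots$ be the ordered counts, and let $m=\lceil\ln n\rceil$.

\begin{Theorem}\label{T5}
With probability tending to one, the equation
\[
\sum_{i<m}\Bigl(\frac{J_{(i)}}n-p_i(\vartheta)\Bigr)\ln\frac{m+q}{i+q}=0
\]
has a unique root $\vartheta=\theta_n^*$, and $\sqrt n\,(\theta_n^*-\theta)\Rightarrow{\bf N}_{0,1/{\cal I}}$.
\end{Theorem}

{\it Proof.} We have $\E\sum_i(J_i(n)/n-p_i)^2\le1/n$, while $p_i-p_{i+1}\ge C^{-1}m^{-1-1/\theta}$ for $i<m$. So with probability tending to one, $J_{(i)}=J_i(n)$ for all $i<m$. The equation then says that the sample mean of $V_m=\ln(\min(Z,m)+q)$ equals $\E_\vartheta V_m$.

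Since $V_m\to V=\ln(Z+q)$ in $L^2$, the centered sample mean multiplied by $\sqrt n$ converges to ${\bf N}_{0,\Var V}$. The derivative of $\E_\vartheta V_m$ is $\vartheta^{-2}{\bf Cov}_\vartheta(V_m,V)$. It is positive and converges to $\vartheta^{-2}\Var_\vartheta V$ locally uniformly. The mean value theorem gives the result. \epf

So the labels are not needed to first order. The next theorem gives their exact cost.

\begin{Theorem}\label{T6}
The Fisher information ${\cal I}_n$ about $\theta$ contained in $\R_n$ satisfies
\[
{\cal I}_n=n{\cal I}-\frac{\pi|\zeta(\theta)|}{\theta\sin\pi\theta}\,\Gamma(1-\theta)(cn)^\theta+o(n^\theta).
\]
\end{Theorem}

{\it Proof.} Up to an additive constant, the score of the labelled sample is $-\theta^{-1}\sum_iJ_i(n)\ln p_i$. The score of $\R_n$ is its conditional expectation. Therefore
\[
n{\cal I}-{\cal I}_n=\theta^{-2}L_n,\qquad L_n=\E\,\Var\Bigl(\sum_iJ_i(n)\ln p_i\Bigm|\R_n\Bigr).
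\]

We first take a Poisson number of balls and use the notation of the Appendix. Let $r(x,j)=\ln\pi_j(x)-\E\ln\pi_X(x)$, where $X$ is Poisson with mean $x$. The Poincar\'e inequality $\Var f(X)\le x\E(f(X+1)-f(X))^2$ (Klaassen, 1985) gives
\[
\E r(x,X)^2\le x\,\E\ln^2\frac x{X+1}\le\min\bigl(1,\ 2x(\ln^2x+x)\bigr).
\]
Here we used $\ln^2y\le y+1/y-2$ and $\ln^2(1+X)\le X$. So $r$ is tame. The sum $\sum_ir(tp_i,J_i(\Pi(t)))$ differs from $\sum_iJ_i(\Pi(t))\ln p_i$ by a function of $\R_{\Pi(t)}$. By Theorem \ref{T7}(a),
\begin{equation}\label{PL}
\E L_{\Pi(t)}=(\|Qr\|^2+o(1))(ct)^\theta,\qquad t\to\infty .
\end{equation}

To find $Qr$, put $h_T(x)=\int_{1/T}^\infty e^{-ux}u^{-1}du$. This integral converges in $L^2(\mu)$, and
\[
\tilde h_T(s)=\int_0^Tv^{-\theta}e^{-sv}dv\ \uparrow\ \Gamma(1-\theta)s^{\theta-1}\qquad(T\to\infty).
\]
Lemma \ref{L6} gives $\|Qs_h\|^2=\int(1-\frac s{e^s-1})\tilde h^2d\mu$. By dominated convergence, $Qs_{h_T}$ has a limit in the closure of ${\cal H}_2$. Moreover, $h_T(x)-h_T(1)\to-\ln x$ locally uniformly. Hence
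\[
\langle s_{h_T},u_{\phi,m}\rangle=m\int\phi h_T\,d\nu\to-m\int\phi\ln x\,d\nu=-\langle r,u_{\phi,m}\rangle
\]
for every generator $u_{\phi,m}$ of ${\cal H}_2$. So the limit is $-Qr$, and
\[
\|Qr\|^2=\theta\Gamma(1-\theta)^2\int_0^\infty\Bigl(\frac1s-\frac1{e^s-1}\Bigr)s^{\theta-1}ds=\theta\Gamma(1-\theta)^2\Gamma(\theta)|\zeta(\theta)| .
\]
The last equality is the integral representation of $\zeta$ in the critical strip (Titchmarsh, 1986, Section 2.7).

It remains to return to a fixed number of balls. Given all the counts, the partition of the balls is uniform among those with profile $\R_n$. So $L_n$ is unchanged if we condition on the partition. The partition of $n+m$ balls determines those of the first $n$ and of the last $m$ balls, and these two groups are independent. Hence $L_{n+m}\le L_n+L_m$. In particular $L_n\le2\E L_N$, where $N$ is binomial $(n,1/2)$. Now
\[
\Pb(N=j)=\pi_j(n/2)\,\pi_{n-j}(n/2)/\pi_n(n)\le C\pi_j(n/2),
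\]
so (\ref{PL}) gives $L_n\le Cn^\theta$. Thus $L_m\le L_j+C(m-j)^\theta$ whenever $j\le m$. With $t_\pm=n\pm n^{2/3}$ we obtain
\[
L_n\Pb(\Pi(t_-)\le n)\le\E L_{\Pi(t_-)}+o(n^\theta),\qquad\E L_{\Pi(t_+)}\le L_n+o(n^\theta).
\]
So $L_n\sim\|Qr\|^2(cn)^\theta$. Finally, $\Gamma(\theta)\Gamma(1-\theta)=\pi/\sin\pi\theta$. \epf

\section*{Appendix: Information in the Unlabelled Counts}

Put $\pi_j(x)=e^{-x}x^j/j!$. Let ${\cal H}$ be the Hilbert space of functions $r(x,j)$, $x>0$, $j=0,1,\ldots$, such that
\[
\sum_j\pi_j(x)r(x,j)=0,\qquad\|r\|^2=\int\sum_j\pi_j(x)r(x,j)^2d\nu<\infty .
\]
We need three kinds of elements:
\[
s_h(x,j)=h(x)(j-x),\qquad r_W(x,j)=W(j)-\sum_l\pi_l(x)W(l),
\]
\[
u_{\phi,m}(x,j)=\phi(x)\,\frac{{\bf I}(j=m)-{\bf I}(j=0)}{\pi_j(x)}.
\]
Let ${\cal H}_1$ consist of the $r_W$ with $W$ given by (\ref{W}) for $\tau_n=1$ and $g\in{\cal G}$. Let ${\cal H}_2$ be the linear span of the $u_{\phi,m}$, where $m\ge1$, $\phi$ is continuous with compact support in $(0,\infty)$, and $\int\phi\,d\nu=0$. Let $Q$ be the orthogonal projection onto the closure of ${\cal H}_2$. We show that the unlabelled counts retain the directions in ${\cal H}_1$ and lose those in ${\cal H}_2$.

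\begin{Lemma}\label{L6}
The spaces ${\cal H}_1$ and ${\cal H}_2$ are orthogonal, and their sum is dense in ${\cal H}$. For $h\in L^2(\mu)$ we have $\|s_h\|=\|h\|_0$ and $\|s_h-Qs_h\|=\|h\|_1$.
\end{Lemma}

{\it Proof.} We have $\langle r,u_{\phi,m}\rangle=\int\phi(x)(r(x,m)-r(x,0))d\nu$. This proves orthogonality. It also shows that every $r\perp{\cal H}_2$ equals $r_W$ for some $W$ with $W(0)=0$. We must approximate such an $r_W$ by elements of ${\cal H}_1$.

The formula
\[
\|r_W\|^2=\frac12\int\sum_{j,l}\pi_j(x)\pi_l(x)(W(j)-W(l))^2d\nu
\]
and dominated convergence allow us to truncate $W$, so we may assume it bounded. Next, $\|r_V\|^2\le\sum_{j\ge1}m_jV(j)^2$ whenever $V(0)=0$, where $m_j=\int\pi_j\,d\nu$ and $\sum_{j\ge1}m_j=\Gamma(1-\theta)<\infty$. The functions $1-(1-t)^j$, $0<t\le1$, span a dense subspace of this weighted sequence space. Indeed, if $V$ is orthogonal to all of them, then $\sum_{j\ge1}m_jV(j)y^j$ is constant on $[0,1)$, so $V=0$. This proves density.

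The equality $\|s_h\|=\|h\|_0$ is immediate. If $W$ corresponds to $g\in{\cal G}$, then $\|r_W\|=\sigma_1(g)$. Also ${\bf Cov}(X,W(X))=xg(x)$ for a Poisson variable $X$ with mean $x$, so $\langle s_h,r_W\rangle=\int gh\,d\mu$. The last assertion now follows from Lemma \ref{L3}. \epf

The proof of the next lemma uses the extraction of a Bernoulli part, a device from local limit theory (McDonald, 1979).

\begin{Lemma}\label{L7}
Let $X_1,\ldots,X_N$ be independent, and let each take the values $0$ and $m\ne0$ with probability at least $\rho>0$ apiece. Let ${\cal F}$ be generated by their unordered collection. For real $\phi_i$ put
\[
U=\sum_i\phi_i\Bigl(\frac{{\bf I}(X_i=m)}{\Pb(X_i=m)}-\frac{{\bf I}(X_i=0)}{\Pb(X_i=0)}\Bigr).
\]
Then
\[
\E\bigl(\E(U\mid{\cal F})\bigr)^2\le\frac{\sum\phi_i^2+(\sum\phi_i)^2}{\rho^2N}.
\]
\end{Lemma}

{\it Proof.} If $X_i=j\in\{0,m\}$, mark $i$ with probability $\rho/\Pb(X_i=j)$, independently for different $i$. Each index then enters the marked set $S$ independently with probability $2\rho$. For $i\in S$ put $\xi_i=1$ if $X_i=m$ and $\xi_i=-1$ otherwise. Given $S$ and the unmarked values, these signs are independent and symmetric.

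We have $U=\E(U'\mid X_1,\ldots,X_N)$, where $U'=\rho^{-1}\sum_{i\in S}\phi_i\xi_i$. Let ${\cal F}'\supset{\cal F}$ be generated by $S$, the unmarked values and $\sum_{i\in S}\xi_i$. By symmetry, for nonempty $S$,
\[
\E(U'\mid{\cal F}')=\frac1{\rho|S|}\sum_{i\in S}\xi_i\sum_{i\in S}\phi_i .
\]
Its second moment given $S$ is $(\sum_{i\in S}\phi_i)^2/(\rho^2|S|)$. Given its size, $S$ is a uniform subset, so
\[
\E\Bigl(\Bigl(\sum_{i\in S}\phi_i\Bigr)^2\Bigm||S|\Bigr)\le\frac{|S|}N\Bigl(\sum\phi_i^2+\Bigl(\sum\phi_i\Bigr)^2\Bigr).
\]
Jensen's inequality finishes the proof. \epf

Call $r\in{\cal H}$ {\it tame} if each $r(\cdot,j)$ is continuous and the series $\sum_j\pi_j(x)r(x,j)^2$ converges locally uniformly, with sum at most $C\min(1,x^\kappa)$ for some $\kappa>\theta$. Tame functions form a linear space. The elements of ${\cal H}_1+{\cal H}_2$ are tame and bounded.

\begin{Theorem}\label{T7}
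Let $k\to\infty$, and let $X_i$ be independent Poisson variables whose means $x_i$ satisfy the conditions of Lemma \ref{L1}. Put $\R=(\sum_i{\bf I}(X_i=j))_{j\ge1}$.

{\rm(a)} For tame $r$,
\[
k^{-1}\,\E\,\Var\Bigl(\sum_ir(x_i,X_i)\Bigm|\R\Bigr)\to\|Qr\|^2 .
\]

{\rm(b)} Let $h$ be continuous with compact support in $(0,\infty)$. Consider the two laws of $\R$ obtained by changing the means to $x_i(1\pm h(x_i)/(2\sqrt k))^2$. Their total variation distance is at most $2\Phi(\|h\|_1)-1+o(1)$.
\end{Theorem}

{\it Proof.} (a) Put $\Delta(r)=k^{-1/2}\sum_ir(x_i,X_i)$. Lemma \ref{L1} gives $\E\Delta(r)^2\to\|r\|^2$ for tame $r$. If $r_1\in{\cal H}_1$, then $\Delta(r_1)$ is a function of $\R$.

If $r_2\in{\cal H}_2$, then $\E(\Delta(r_2)\mid\R)\to0$ in $L^2$. It suffices to check this for $r_2=u_{\phi,m}$. Fix a compact interval in $(0,\infty)$ containing the support of $\phi$. Apply Lemma \ref{L7} to the indices with $x_i$ in this interval, with $\phi_i=\phi(x_i)/\sqrt k$. Here $\rho$ does not depend on $k$, and Lemma \ref{L1} gives
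\begin{equation}\label{sw}
N\ge k/C,\qquad\sum\phi_i^2=O(1),\qquad\Bigl(\sum\phi_i\Bigr)^2=o(k).
\end{equation}
So the bound of Lemma \ref{L7} tends to zero. The vector $\R$ is determined by the unordered collection of these variables together with the remaining $X_i$, which are independent of them. The claim follows.

Consequently, the $L^2$ norm of $\Delta(r)-\E(\Delta(r)\mid\R)$ differs from $\|r_2\|$ by at most $\|r-r_1-r_2\|+o(1)$. By Lemma \ref{L6} we can let $r_1\to r-Qr$ and $r_2\to Qr$.

(b) For $r\in{\cal H}_1+{\cal H}_2$ and large $k$, let $P[r]$ be the product law with marginals $\pi_j(x_i)(1+r(x_i,j)/\sqrt k)$. Take $r_1\in{\cal H}_1$, $r_2\in{\cal H}_2$ and $r=r_1+r_2$. Then
\[
\sqrt k\Bigl(\sqrt{\pi_j(1\pm r/\sqrt k)}-\sqrt{\pi_j}\Bigr)=\pm\tfrac12r\sqrt{\pi_j}\,(1+O(k^{-1/2})).
\]
For the Poisson laws with changed means, the analogous difference converges to $\pm\frac12s_h\sqrt{\pi_j}$ in the space of square summable sequences, uniformly in $x$. It vanishes outside the support of $h$. By Lemma \ref{L1}, the sum over $i$ and $j$ of the squared differences between the square roots of the two systems of marginals tends to $\frac14\|s_h-r\|^2$. Hence each of the two Poisson products is within $\frac12\|s_h-r\|+o(1)$ of the corresponding $P[\pm r]$ in total variation.

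Next we remove $r_2$ along the path $P_t=P[\pm(r_1+tr_2)]$, $0\le t\le1$. Only finitely many marginals depend on $t$. The score $U_t$ of this path is a sum of a fixed number of variables of the form $U$ in Lemma \ref{L7}. They satisfy (\ref{sw}), with $\rho$ independent of $t$ and of large $k$. For every event $D$ determined by $\R$,
\[
\Bigl|\frac d{dt}P_t(D)\Bigr|=|\E_tU_t{\bf I}(D)|\le\Bigl(\E_t\bigl(\E_t(U_t\mid\R)\bigr)^2\Bigr)^{1/2}\to0
\]
uniformly in $t$ and $D$. So the laws of $\R$ under $P[\pm r]$ and $P[\pm r_1]$ differ by $o(1)$.

Finally, $\ln(dP[r_1]/dP[-r_1])$ is a sum of independent, uniformly small terms $2r_1(x_i,X_i)/\sqrt k+O(|r_1(x_i,X_i)|^3k^{-3/2})$. Under $P[\pm r_1]$ it is asymptotically normal with mean $\pm2\|r_1\|^2$ and variance $4\|r_1\|^2$. The distance between these two laws thus tends to $2\Phi(\|r_1\|)-1$. Altogether, the upper limit of the distance in (b) is at most
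\[
2\Phi(\|r_1\|)-1+\|s_h-r_1-r_2\| .
\]
Let $r_1\to s_h-Qs_h$ and $r_2\to Qs_h$, and apply Lemma \ref{L6}. \epf

\bigskip
\footnotesize

{\sc Armstrong, T. B., Koles\'ar, M.}, 2018. Optimal inference in a class of regression models. Econometrica 86, 655--683.

{\sc Bahadur, R. R.}, 1960. On the number of distinct values in a large sample from an infinite discrete distribution. Proc. Nat. Inst. Sci. India 26A, Supp. II, 67--75.

{\sc Chebunin, M., Kovalevskii, A.}, 2017a. Asymptotically normal estimators for Zipf's law. arXiv:1706.01419.

{\sc Chebunin, M., Kovalevskii, A.}, 2017b. A statistical test for the Zipf's law by deviations from the Heaps' law. arXiv:1711.01083.

{\sc Donoho, D. L.}, 1994. Statistical estimation and optimal recovery. Ann. Statist. 22, 238--270.

{\sc Drees, H.}, 2001. Minimax risk bounds in extreme value theory. Ann. Statist. 29, 266--294.

{\sc Dyer, J. S., Owen, A. B.}, 2012. Correct ordering in the Zipf--Poisson ensemble. J. Amer. Statist. Assoc. 107. arXiv:1101.2481.

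{\sc Favaro, S., Naulet, Z.}, 2023. Near-optimal estimation of the unseen under regularly varying tail populations. Bernoulli 29. arXiv:2104.03251.

{\sc Franssen, S. E. M. P., van der Vaart, A. W.}, 2022. Empirical and full Bayes estimation of the type of a Pitman--Yor process. Preprint.

{\sc Garza, J., Wang, Y.}, 2024. A functional central limit theorem for weighted occupancy processes of the Karlin model. arXiv:2412.02160.

{\sc Good, I. J., Toulmin, G. H.}, 1956. The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43, 45--63.

{\sc Han, Y., Niles-Weed, J.}, 2024. Approximate independence of permutation mixtures. arXiv:2408.09341.

{\sc Huber, P. J.}, 1968. Robust confidence limits. Z. Wahrsch. Verw. Gebiete 10, 269--278.

{\sc Karlin, S.}, 1967. Central limit theorems for certain infinite urn schemes. J. Math. Mech. 17, 373--401.

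{\sc Klaassen, C. A. J.}, 1985. On an inequality of Chernoff. Ann. Probab. 13, 966--974.

{\sc Mandelbrot, B.}, 1965. Information theory and psycholinguistics. In: B. B. Wolman, E. Nagel (eds.), Scientific Psychology. Basic Books.

{\sc McDonald, D. R.}, 1979. On local limit theorem for integer-valued random variables. Theory Probab. Appl. 24, 613--619.

{\sc Ohannessian, M. I., Dahleh, M. A.}, 2012. Rare probability estimation under regularly varying heavy tails. Proc. 25th Conference on Learning Theory, PMLR 23, 21.1--21.24.

{\sc Pilgrim, C., Hills, T. T.}, 2021. Bias in Zipf's law estimators. Scientific Reports 11. arXiv:2008.00903.

{\sc Sacks, J., Ylvisaker, D.}, 1978. Linear estimation for approximately linear models. Ann. Statist. 6, 1122--1137.

{\sc Titchmarsh, E. C.}, 1986. The Theory of the Riemann Zeta-Function, 2nd ed. Oxford University Press.

{\sc Valiant, G., Valiant, P.}, 2011. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. Proc. 43rd ACM Symposium on Theory of Computing, 685--694.

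{\sc Zipf, G. K.}, 1949. Human Behavior and the Principle of Least Effort. Addison-Wesley.

\end{document}
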